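# Contraction Analysis on Sequential Rademacher Complexity with an Arbitrary Lipschitz Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Rademacher complexity is a basic tool for bounding regret in online learning. Most of its applications need a contraction inequality, which bounds the complexity of a class after composition with a Lipschitz map $\phi$. Unlike its i.i.d. counterpart, the known inequality loses a factor that grows with the horizon $n$, and Rakhlin, Sridharan, and Tewari asked whether this factor can be removed. This paper answers the question separately for every scalar Lipschitz map. We show that the best factor for $\phi$ equals, up to universal constants, a variational quantity defined by one real random variable and a filtration, which we call the *linearization cost*. This gives a necessary and sufficient condition for contraction with a constant factor. We also evaluate the cost. The factor is $\Theta(\sqrt{\log n\log\log n})$ for the ReLU, the margin loss, and the maximum of two classes. It is constant for maps on a bounded interval whose derivative satisfies the Dini condition, and no weaker modulus of continuity suffices.

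## 1 Introduction

Prediction models are usually built by applying fixed nonlinear maps to simpler models. In statistical learning, the contraction lemma [11] makes such models easy to analyze: a 1-Lipschitz map never increases Rademacher complexity. In online learning, the corresponding measure is the sequential Rademacher complexity $\mathcal R_n$, which is within a factor of two of the minimax regret under the absolute loss [14]. Rakhlin et al. [14, 15] proved a contraction inequality for $\mathcal R_n$ with an extra factor $O(\log^{3/2}n)$ and left open whether such a factor is needed.

This paper considers the question for a given map. In an application, $\phi$ is a specific loss or activation function, and the behavior of the worst Lipschitz map says little about it. We therefore study the smallest number $\kappa_n(\phi)$ such that
$$\mathcal R_n(\phi\circ\mathcal F)\le \kappa_n(\phi)\,\mathcal R_n(\mathcal F)\quad\text{for every class }\mathcal F .$$

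This definition ranges over all domains, classes, and adaptive adversaries. We show that it reduces to a problem on the real line. A number $Y$ is revealed at $O(\log n)$ increasingly fine scales, and at each scale we approximate $\phi(Y)$ by an affine function of $Y$. We pay for the approximation error and for each change of slope. The optimal payment for the worst $Y$ determines $\kappa_n(\phi)$ up to universal constants.

The paper makes three contributions: a) We characterize $\kappa_n(\phi)$ for every Lipschitz $\phi$ and every $n\ge2$, and thus identify exactly the maps for which the extra factor can be removed. b) We show that the standard maps with a kink have $\kappa_n(\phi)=\Theta(\sqrt{\log n\log\log n})$. c) We determine the worst factor for every concave modulus of continuity of $\phi'$.

### 1.1 Use Cases of Sequential Contraction

**Nonconvex losses:** A convex Lipschitz loss can be removed from a regret bound without contraction [14], but that argument does not cover the ramp-shaped margin loss. We determine the cost of contraction for the ramp and show that it is constant for a smoothed ramp.

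**Neural networks:** Layer-by-layer regret bounds apply contraction once per layer. This step costs a constant for $\tanh$ and the logistic function, whereas no constant is valid for the ReLU.

**Maxima of scoring functions:** Multi-class analyses use the fact that the Rademacher complexity of a maximum of two classes is at most the sum of their complexities [12]. We find the factor by which this fails in the sequential setting.

## 2 Related Work

Rakhlin et al. [14, 15] obtained their inequality through sequential covering numbers and fat-shattering dimensions. The open question appears in Section 4 of [14]. Block et al. [4] extended the fractional covers of Alon et al. [1] to real-valued classes and proved a horizon-independent contraction inequality under a growth condition on the fat-shattering dimension. Their chaining bound also leads to a general factor $O(\log n)$. These results use only the Lipschitz constant of $\phi$. In contrast, we put no condition on the class and give matching bounds for each $\phi$.

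Our upper bound starts from a finite-horizon form of the connection between regret and martingale type [13, 16]. It then uses entropy-constrained quantization [5] and chaining with information in place of covering numbers, as in Asadi et al. [2]. The new step is to make the value of the comparator conditionally sub-Gaussian in every round, which avoids any loss.

Our lower bound borrows superposition coding [6], binning [8], and channel simulation by rejection sampling [10] from information theory. It also uses the device of guessing a few rounds, due to Ben-David et al. [3]. We arrange these tools so that an adversary who gains at a fine scale must commit to future values at coarser scales.

## 3 Preliminaries

We write $c,C$ for positive universal constants that may change from line to line. For a random variable, $\|W\|=(\mathbb EW^2)^{1/2}$, and for a vector, $|g|_2$ is the Euclidean norm. Let $I\subseteq\mathbb R$ be an interval, and let $\phi:I\to\mathbb R$ have Lipschitz constant $\mathrm{Lip}(\phi)<\infty$.

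**Sequential Rademacher complexity:** Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. A *tree* is a sequence of inputs $x_t=x_t(\epsilon_1,\dots,\epsilon_{t-1})\in\mathcal X$.

**Definition 3.1.** For $\mathcal F\subseteq I^{\mathcal X}$, let
$$\mathcal R_n(\mathcal F):=\sup_{\text{trees}}\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\epsilon_tf(x_t).$$
The *contraction factor* $\kappa_n(\phi)$ is the supremum of $\mathcal R_n(\phi\circ\mathcal F)/\mathcal R_n(\mathcal F)$ over all $\mathcal X$ and $\mathcal F\subseteq I^{\mathcal X}$ with $0<\mathcal R_n(\mathcal F)<\infty$.

Negating a class or adding a fixed function to it does not change $\mathcal R_n$. The supremum of the partial sums is a submartingale, so stopping early does not increase its expectation. Classes of two constant functions show that $\kappa_n(\phi)\ge\mathrm{Lip}(\phi)$.

**Sub-Gaussian variables:** We call $W$ *$a$-sub-Gaussian* if $\mathbb E\exp(W^2/a^2)\le3$. In that case $\mathbb EW^2\le2a^2$ and $\mathbb EW^4\le6a^4$. The variable $|W|+\mathbb E|W|$ and all conditional expectations of $W$ are $Ca$-sub-Gaussian, and so is $W$ under any probability measure with density at most 3. For independent, centered, $a$-sub-Gaussian $W_u$ and any $v\ge1$, we have [17, Chapter 2]
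$$\mathbb P\Big[\sum_ug_uW_u>Ca|g|_2\sqrt v\Big]\le e^{-v}.\tag{1}$$

## 4 Linearization Cost

We first describe a number that is revealed scale by scale.

**Definition 4.1.** A *cascade* of length $L\ge1$ and scale $\sigma>0$ consists of a finite probability space, an $I$-valued random variable $Y$, and $\sigma$-fields $\mathcal H_0\subseteq\dots\subseteq\mathcal H_L$, where $\mathcal H_L$ contains all sets. Write
$$\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal H_l],\qquad m_l=\mathbb E_lY,\qquad\sigma_l=4^{-l}\sigma.$$
We require $Y-m_l$ to be $\sigma_l$-sub-Gaussian conditionally on every atom of $\mathcal H_l$.

For an $\mathcal H_l$-measurable slope $s$, the error of the best affine approximation with that slope is
$$r_l(s):=\phi(Y)-\mathbb E_l\phi(Y)-s\,(Y-m_l).$$

**Definition 4.2.** The *cost* of a cascade is
$$\inf_{s_0,\dots,s_{L-1}}\ \sum_{l=0}^{L-1}\Big(\|s_l-s_{l-1}\|+\frac{\|r_l(s_l)\|}{\sigma_l}\Big),\tag{2}$$
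where $s_l$ is $\mathcal H_l$-measurable and $s_{-1}=0$. The *linearization cost* $\Gamma_L(\phi)$ is the supremum of (2) over all cascades of length $L$ and any scale.

If $\phi$ is affine, keeping its slope throughout gives $\Gamma_L(\phi)\le\mathrm{Lip}(\phi)$. For any $\phi$, zero slopes give $\Gamma_L(\phi)\le2L\,\mathrm{Lip}(\phi)$. In general, a rule for choosing slopes gives an upper bound on $\Gamma_L$, and a single cascade gives a lower bound.

## 5 Characterization of the Contraction Factor

Let $L_n:=\lceil\log_{16}n\rceil$. Our first theorem turns any rule for choosing slopes into a contraction inequality.

**Theorem 5.1.** *For every Lipschitz $\phi$ and every $n\ge2$, we have $\kappa_n(\phi)\le48\,\Gamma_{L_n}(\phi)$.*

Appendix A contains the proof. Given a class and a tree, we reveal just enough about the best function in hindsight to make its current value $\sigma_l$-sub-Gaussian. This takes $O(16^l)$ bits over all rounds. The value in a uniformly random round then forms a cascade.

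The next theorem shows that this bound is tight for every map.

**Theorem 5.2.** *For every Lipschitz $\phi$ and every $n\ge2$, we have $\kappa_n(\phi)\ge c\,\Gamma_{L_n}(\phi)$.*

The proof, in Appendix B, converts a cascade into a finite class by random coding. Each scale has its own codewords, and the codebook at a fine scale depends on the codewords that coarser scales will use in the near future. After composition with $\phi$, an adversary collects the gains of all scales. Without $\phi$, a large gain at a fine scale confines the future coarse codewords to a short list, so they give almost no gain.

**Corollary 5.3.** *The inequality $\mathcal R_n(\phi\circ\mathcal F)\le C_\phi\mathcal R_n(\mathcal F)$ holds with a constant independent of $n$ and $\mathcal F$ if and only if $\sup_L\Gamma_L(\phi)<\infty$.*

## 6 Contraction Factors of Specific Maps

### 6.1 Maps with a Kink

We say that $\phi$ has a *kink* if its one-sided derivatives exist and differ at some interior point of $I$.

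**Theorem 6.1.** *If $\phi'$ has bounded variation, then $\kappa_n(\phi)=O(\sqrt{\log n\log\log n})$. If $\phi$ has a kink, then $\kappa_n(\phi)=\Omega(\sqrt{\log n\log\log n})$. The implied constants depend only on $\phi$.*

Appendix C contains the proof. The upper bound covers every convex Lipschitz map. Both bounds apply to the absolute value, the ReLU, the hinge loss, and the ramp loss. They also show that the best factor $\kappa$ in
$$\mathcal R_n(\{\max(f,g):f\in\mathcal F,\ g\in\mathcal G\})\le\kappa\,\big(\mathcal R_n(\mathcal F)+\mathcal R_n(\mathcal G)\big)$$
is $\Theta(\sqrt{\log n\log\log n})$. For the upper bound, write $\max(f,g)=g+\max(f-g,0)$. For the lower bound, take $\mathcal G=\{0\}$.

### 6.2 Smooth Maps

Let $\omega:(0,\infty)\to(0,1]$ be concave and nondecreasing, with $\omega(0+)=0$. Let $\Phi_\omega$ be the set of differentiable 1-Lipschitz maps on $[-1,1]$ with $|\phi'(y)-\phi'(z)|\le\omega(|y-z|)$ for $y\ne z$.

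**Theorem 6.2.** *Let $A_n=1+\sum_{l=1}^{L_n}\omega(4^{-l})$. Every $\phi\in\Phi_\omega$ satisfies $\kappa_n(\phi)\le CA_n$, and there is one $\phi\in\Phi_\omega$ with $\kappa_n(\phi)\ge cA_n$ for all $n\ge2$. There is also a 1-Lipschitz map on $[-1,1]$ with $\kappa_n(\phi)=\Theta(\log n)$.*

Appendix D contains the proof. Thus all of $\Phi_\omega$ contracts with a constant factor exactly when the Dini condition $\int_0^1\omega(v)\,dv/v<\infty$ holds. Continuous differentiability alone is not enough. The upper bound also holds on $I=\mathbb R$ when $|\phi|\le1$, which covers $\tanh$ and the logistic function.

## 7 Conclusion

We determined the sequential contraction factor of every scalar Lipschitz map, up to universal constants, in terms of a one-dimensional approximation problem. The factor is constant for smooth maps on a bounded interval, of order $\sqrt{\log n\log\log n}$ for the usual maps with a kink, and of order $\log n$ in the worst case. Maps of several variables are not covered by our characterization.

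## A Proof of Theorem 5.1

Fix $\mathcal F$ with $0<\mathcal R_n(\mathcal F)<\infty$, and put $\Lambda=3\mathcal R_n(\mathcal F)/\sqrt n$. We need two lemmas.

**Lemma A.1.** *Let $f$ be a random element of $\mathcal F$ on a finite probability space with filtration $(\mathcal A_j)_{j=0}^k$, where $k\le2n$. Let $z_j$ be an $\mathcal A_{j-1}$-measurable input, and let*
$$d_j=\mathbb E[f(z_j)\mid\mathcal A_j]-\mathbb E[f(z_j)\mid\mathcal A_{j-1}].$$
*Then $\sum_j\mathbb Ed_j^2\le\Lambda^2$.*

*Proof.* Restrict $\mathcal F$ to the finite support of $f$. Let $v=\sum_j\mathbb Ed_j^2$, which we may assume positive, and let $\delta=\sqrt{v/n}$. Round each $d_j$ independently and without bias to a neighboring point $\tilde d_j\in\delta\mathbb Z$. Jensen's inequality gives
$$v=\mathbb E\sum_jd_jf(z_j)\le\mathbb E\sup_{g\in\mathcal F}\sum_j\tilde d_jg(z_j).$$

Given $z_{\le j}$ and $\tilde d_{<j}$, the variable $\tilde d_j/\delta$ is centered and integer-valued. Its law is a mixture of centered laws on at most two integers. Each of these is the exit law of a simple random walk from an interval, and the expected exit time equals its variance. This is Skorokhod's embedding [7].

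We can therefore generate $(z_j,\tilde d_j)_j$ by running such walks one after another, using input $z_j$ in every step of the $j$th walk. The result is a randomized tree with a stopping time $T$ such that
$$\sum_j\tilde d_jg(z_j)=\delta\sum_{t\le T}\epsilon_tg(x_t),\qquad\mathbb ET\le\frac v{\delta^2}+\frac k4\le\frac{3n}2.$$
Cut time into blocks of length $n$. Conditionally on the past and the auxiliary randomness, each block that starts contributes at most $\mathcal R_n(\mathcal F)$ to the expected supremum. The expected number of such blocks is at most $5/2$. Hence $v\le\frac52\delta\,\mathcal R_n(\mathcal F)$, which proves the lemma. ∎

Taking $f$ uniform on two functions and $k=1$ shows that $|f(x)-g(x)|\le2\Lambda$ for all $f,g\in\mathcal F$ and all $x$. Below, $H$ denotes entropy in nats.

**Lemma A.2.** *Let $W$ be a finitely supported real variable, and let $a>0$. There is a function $q=q(W)$ such that $a^2H(q)\le\mathrm{Var}(\mathbb E[W\mid q])$ and $W-\mathbb E[W\mid q]$ is $2a$-sub-Gaussian given each value of $q$.*

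*Proof.* Choose a partition $q$ of the support that minimizes $\mathbb E\,\mathrm{Var}(W\mid q)+a^2H(q)$. Comparison with the trivial partition gives the first claim.

Now condition on one part, with mean $m$, and suppose that $\pi=\mathbb P[W-m\ge v]>0$ for some $v>0$. Splitting off this event reduces the variance by at least $\pi v^2$ and increases the entropy by at most $\pi\log(e/\pi)$. Minimality gives $\pi\le e^{1-v^2/a^2}$. The lower tail satisfies the same bound. Integrating the tails gives $\mathbb E\exp((W-m)^2/4a^2)\le1+2e/3\le3$. ∎

*Proof of Theorem 5.1.* Fix a tree and a selection $f=f(\epsilon)\in\mathcal F$, and let $Y_t=f(x_t)$. Put $L=L_n$ and $\sigma=2\Lambda$.

We define messages $q_t^l$ for $1\le l<L$, in increasing order of $l$ and then of $t$. Let $\mathcal G_t^l$ be generated by $\epsilon_{<t}$ and all $q_{t'}^k$ with $k\le l$ and $t'\le t$. Let $\mathcal G_t^{l-}$ be generated by the same variables except $q_t^l$. The message $q_t^l$ is given by Lemma A.2 with $a=\sigma_l/2$, applied to the law of $Y_t$ given $\mathcal G_t^{l-}$. Thus $Y_t-\mathbb E[Y_t\mid\mathcal G_t^l]$ is conditionally $\sigma_l$-sub-Gaussian. This also holds for $l=0$, where its absolute value is at most $\sigma$.

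Fix $l<L$. Apply Lemma A.1 with $\mathcal A_0$ trivial, $\mathcal A_{2t-1}=\mathcal G_t^l$, $\mathcal A_{2t}$ generated by $\mathcal G_t^l$ and $\epsilon_t$, and $z_{2t-1}=z_{2t}=x_t$. Since $\mathrm{Cov}(\epsilon_t,Y_t\mid\mathcal G_t^l)=\mathbb E[\epsilon_td_{2t}\mid\mathcal G_t^l]$, the even increments give
$$\sum_t\mathbb E\,\mathrm{Cov}(\epsilon_t,Y_t\mid\mathcal G_t^l)^2\le\Lambda^2.\tag{3}$$
For $l\ge1$, we have $\mathcal A_{2t-2}\subseteq\mathcal G_t^{l-}\subseteq\mathcal A_{2t-1}$. The odd increments and Lemma A.2 therefore give
$$\sum_tH(q_t^l\mid\mathcal G_t^{l-})\le4\Lambda^2/\sigma_l^2=16^l.$$
Apply the chain rule to the variables $q_t^1,\dots,q_t^l,\epsilon_t$, listed in order of $t$. Since conditioning reduces entropy,
$$n\log2\le\sum_tH(\epsilon_t\mid\mathcal G_t^l)+\sum_{k=1}^l16^k.$$
Pinsker's inequality then yields
$$\sum_t\mathbb E\big(\mathbb E[\epsilon_t\mid\mathcal G_t^l]\big)^2\le4\cdot16^l.\tag{4}$$

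Let $U$ be an independent uniform round, and put $Y=Y_U$ and $\theta=\epsilon_U$. For $l<L$, let $\mathcal H_l$ reveal $U$ and the atom of $\mathcal G_U^l$. This defines a cascade. Write $\theta_l=\mathbb E_l\theta$ and $\gamma_l=\mathrm{Cov}(\theta,Y\mid\mathcal H_l)$. Then $\theta_0=0$, $\gamma_L=0$, and (3) and (4) give
$$\|\gamma_l\|\le\Lambda/\sqrt n,\qquad\|\theta_l\|\le2\cdot4^l/\sqrt n.$$
The second bound also holds for $l=L$ because $4^L\ge\sqrt n$.

We have $\mathbb E_l[(\theta_{l+1}-\theta_l)Y]=\gamma_l-\mathbb E_l\gamma_{l+1}$. For any slopes, summation by parts therefore gives
$$\mathbb E[\theta\phi(Y)]=\sum_{l<L}\mathbb E[(\theta_{l+1}-\theta_l)\,r_l(s_l)]+\sum_{l<L}\mathbb E[(s_l-s_{l-1})\gamma_l].$$
Moreover, $\|\theta_{l+1}-\theta_l\|\le\|\theta_{l+1}\|\le16\Lambda/(\sigma_l\sqrt n)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_t\epsilon_t\phi(Y_t)=n\,\mathbb E[\theta\phi(Y)]\le16\Lambda\sqrt n\,\Gamma_L(\phi)=48\,\Gamma_L(\phi)\,\mathcal R_n(\mathcal F).$$
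Taking the supremum over selections and trees completes the proof. ∎

## B Proof of Theorem 5.2

We first shorten the cascade.

**Lemma B.1.** *$\Gamma_L$ is nondecreasing in $L$, and $\Gamma_{kL}\le2k\,\Gamma_L$.*

*Proof.* Repeating the last $\sigma$-field does not decrease the cost. For the second claim, split the levels into $k$ blocks of length $L$. Each block, followed by the full $\sigma$-field, is a cascade. Concatenate nearly optimal slopes for the blocks. Resetting the slope to zero after a block costs at most the total of the slope changes in that block. ∎

Since $\kappa_n\ge\mathrm{Lip}(\phi)$ and $\Gamma_L\le2L\,\mathrm{Lip}(\phi)$, we may assume that $n$ exceeds a universal constant. Put
$$L=\lfloor\tfrac1{40}\log_2n\rfloor,\qquad N=2^L.$$
By Lemma B.1, it suffices to fix a cascade of length $L$ with cost $\Gamma$ and prove $\kappa_n(\phi)\ge c\Gamma$. By rescaling, we assume $\sigma=1$ and $\mathrm{Lip}(\phi)=1$.

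### B.1 A dual variable

**Lemma B.2.** *After replacing $Y$ by another $I$-valued variable on the same filtered space, there is a variable $B$ with the following properties. Here $m_l=\mathbb E_lY$, $B_l=\mathbb E_lB$, and $\gamma_l=\mathrm{Cov}(B,Y\mid\mathcal H_l)$.*

*(a) On each atom of $\mathcal H_0$, the values of $Y$ lie in an interval of length $2N$. Given $\mathcal H_l$, the variable $Y-m_l$ is $C4^{-l}$-sub-Gaussian.*

*(b) $B_0=0$, $|B|\le N^4$, $\|B_l\|\le4^l/3$, and $\|\gamma_l\|\le C$.*

*(c) $\mathbb E[B\phi(Y)]\ge\Gamma/2-C$.*

*Proof.* Let $\mathcal B=\{b:\|b\|\le1,\ |b|\le L^2\}$ and $\|r\|_*=\max_{b\in\mathcal B}\mathbb E[br]$. This norm is monotone in $|r|$, and conditional expectations do not increase it.

Given slopes $s_l$, let $\bar s_l$ be their projections onto $[-1,1]$. Projection does not increase $\|s_l-s_{l-1}\|$. Every chord slope $a$ of $\phi$ satisfies $|a-\bar s_l|\le|a-s_l|$. Comparing $Y$ with a conditionally independent copy therefore gives
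$$|r_l(\bar s_l)|\le|r_l(s_l)|+\mathbb E_l|r_l(s_l)|,$$
so $\|r_l(\bar s_l)\|_*\le2\|r_l(s_l)\|_*$.

The variable $\rho=4^lr_l(\bar s_l)$ has $\mathbb E\rho^4\le C$. If $\|\rho\|\ge1/L$, testing it against $\rho/\|\rho\|$ clipped at $\pm L^2$ gives
$$\|\rho\|_*\ge\|\rho\|-\frac{\mathbb E\rho^4}{L^4\|\rho\|^3}\ge\|\rho\|-\frac CL.$$
The resulting bound is trivial when $\|\rho\|<1/L$. Thus replacing $\|r_l(s_l)\|$ by $\|r_l(s_l)\|_*$ in (2) leaves a value of at least $\Gamma/2-C$. By the minimax theorem, there are $b_l\in\mathcal B$ such that for all slopes,
$$\sum_{l<L}\Big(\|s_l-s_{l-1}\|+\mathbb E[\beta_l(\phi(Y)-s_lY)]\Big)\ge\Gamma/2-C,\qquad\beta_l:=4^l(b_l-\mathbb E_lb_l).\tag{5}$$

Let $B=\sum_{l<L}\beta_l$. Zero slopes in (5) give (c). Since $B_k=\sum_{l<k}\mathbb E_k\beta_l$ and $|B|\le L^24^L$, the first three claims in (b) hold.

For an $\mathcal H_k$-measurable $w$, take $s_l=\lambda w\mathbf 1_{l\ge k}$ in (5) and let $\lambda\to\infty$. This gives $\mathbb E[w\sum_{l\ge k}\beta_lY]\le\|w\|$, and hence
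$$\Big\|\mathrm{Cov}\Big(\sum_{l\ge k}\beta_l,\,Y\Bigm|\mathcal H_k\Big)\Big\|\le1.$$
For $l<k$, the Cauchy–Schwarz inequality gives $\|\mathrm{Cov}(\beta_l,Y\mid\mathcal H_k)\|\le C4^{l-k}$. Thus $\|\gamma_k\|\le C$.

Finally, replace $Y$ by its projection $Y'$ onto $[m_0-N,m_0+N]$. Then $Y'\in I$ and $|Y'-\mathbb E_lY'|\le|Y-m_l|+\mathbb E_l|Y-m_l|$, which gives (a). Since $\|Y-Y'\|^2\le3e^{-N^2/2}$ and $|B|\le N^4$, only the constants $C$ in (b) and (c) change. ∎

Let $p$ be the largest power of two not exceeding $n$, so that $N^{40}\le p\le n\le(2N)^{40}$. Put
$$K=N^6,\qquad K_l=8^lK\le N^9,\qquad\eta=\sqrt{K/p}.$$
Note that $\eta|B|\le1/2$.

Let $P$ be the probability measure of the cascade. Extend it to a law $Q$ by adding a sign $\theta$ with $\mathbb E_Q[\theta\mid\mathcal H_L]=\eta B$. This sign is uniform and independent of $\mathcal H_0$. Given $\theta$ and an atom of $\mathcal H_{l-1}$, the atom of $\mathcal H_l$ has density $(1+\theta\eta B_l)/(1+\theta\eta B_{l-1})\in[1/3,3]$ with respect to its conditional law under $P$. Define
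$$Z_l:=\mathbb E_Q[Y\mid\theta,\mathcal H_l]=m_l+\frac{\theta\eta\gamma_l}{1+\theta\eta B_l}.\tag{6}$$
By Lemma B.2(a), $m_l-m_{l-1}$ is centered and $C4^{-l}$-sub-Gaussian under $P$ given $\mathcal H_{l-1}$. The same holds for $Z_l-Z_{l-1}$ under $Q$ given $\theta$ and $\mathcal H_{l-1}$, because the conditional density of the full outcome is at most 3.

### B.2 Construction of the class

**Cells:** The *positions* are the integers in $[0,p)$. A *cell* of level $l\in\{1,\dots,L\}$ is a dyadic interval $S=[a_S,b_S)\subset[0,p)$ of length $|S|=2^{-l}p$. There are fewer than $2N$ cells. The $N$ cells of level $L$ are called *stages*. Define
$$\mathcal K(S)=\{\text{cells }W:\ |W|>|S|,\ \ b_W>a_S,\ \ a_W-4|W|\le a_S-4|S|\}.$$
This set contains every cell that strictly contains $S$, and it has at most five cells of each level. If $W\in\mathcal K(S)$, then $\mathcal K(W)\subseteq\mathcal K(S)$. Indeed, the first and third conditions are transitive, and a longer dyadic cell that ends after $a_W$ ends no earlier than $b_W$.

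For a cell $D$, write $D^+=D+3|D|$. Call $(D,S)$ a *pair of depth $r$* if $D^+$ is a cell, $S\subset D$ is a cell, $|S|=2^{-r}|D|$, and $r\ge2$. For a pair,
$$D^+\in\mathcal K(S),\quad\text{and every }W\in\mathcal K(S)\text{ with }|W|<|D|\text{ has }b_W\le a_{D^+}.\tag{7}$$
The first claim holds because $a_D-|D|\le a_S-4|S|$. For the second, $a_W<b_D+4|W|$ implies $b_W\le b_D+4|W|\le b_D+2|D|=a_{D^+}$.

**Codebook:** An *index* of a level-$l$ cell is an integer between $1$ and $M_l=\lceil e^{6K_l}\rceil$. A *key* of $S$ assigns indices to the cells in $\mathcal K(S)$. An *address* of $S$ is a key together with an index of $S$. A key of $S$ restricts to an address of each $W\in\mathcal K(S)$. The number of ways to assign indices to a given set of cells with at most five on each of the levels $1,\dots,j$ is at most
$$\prod_{k\le j}M_k^5\le e^{40K_j}.\tag{8}$$

Draw a *root word*, consisting of one atom of $\mathcal H_0$ for each position, independently from $P$. Then proceed level by level. A key of a level-$l$ cell $S$ determines a *parent word*: the word of the dyadic parent of $S$ at the restricted address, or the root word if $l=1$. For each address of $S$, independently draw a *word* $(\xi_u)_{u\in S}$ of atoms of $\mathcal H_l$. Its coordinates are independent, and each follows $P$ conditioned on the corresponding atom of the parent word. Attach an independent uniform $U\in[0,1]$ to each address.

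**Selection:** Given $h\in\{\pm1\}^p$, we select indices level by level. At a cell $S$ of level $l$, the key has already been determined. For each word with this key, let
$$\ell(\xi)=\prod_{u\in S}\frac{1+h_u\eta B_l(\xi_u)}{1+h_u\eta B_{l-1}(\xi_u)}.$$
Select the first index with $U\le e^{-5K_l}\ell(\xi)\le1$, or index 1 if there is none. For a fixed codebook, the selected index depends only on the key and on $h$ restricted to $S$. Let $Y^h_u$ be the value of $Y$ at the selected level-$L$ atom at position $u$. Let $m_{0,u}$ be the value of $m_0$ at the root atom there.

**Functions:** An input is a pair $(u,y)$, where $u$ is a position in a stage $S$ and $y\in\{\pm1\}^{a_S}$. The class $\mathcal F$ consists of the $I$-valued functions
$$f_h(u,y)=\begin{cases}Y_u^h&\text{if }y\text{ is a prefix of }h,\\ m_{0,u}&\text{otherwise,}\end{cases}\qquad h\in\{\pm1\}^p.$$

For an address of a level-$l$ cell $S$, let $\Delta m_S\in\mathbb R^p$ equal $m_l-m_{l-1}$ along its word and vanish outside $S$. Define $\Delta Z_S$ in the same way from $Z_l-Z_{l-1}$, using $\theta=h_u$ at position $u$.

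### B.3 Properties of the codebook

Let $v_l=\mathbb E_l(B_{l+1}-B_l)^2$ for $l<L$, and let $v_L=0$. Call a word of level $l\ge0$ *typical* if, on each stage that it covers, the averages of $v_l$ and $\gamma_l^2$ exceed their expectations by at most 1. For a typical word, these averages are at most $16^{l+1}$ and $C$, respectively.

At a fixed address, the coordinates of a word are i.i.d. from $P$, and both variables lie in $[0,N^{10}]$. Each stage has at least $N^{39}$ positions. By Hoeffding's inequality, each condition fails with probability at most $e^{-2N^{19}}$. By (8), all words are typical with probability at least $1-e^{-N^{19}}$.

**Lemma B.3.** *Fix $h$, a level-$l$ cell $S$, a key of $S$, and the codebook at levels less than $l$. Suppose that the parent word is typical. Let $Q_S$ be the product law of the level-$l$ atoms under $Q$, given the parent word and the signs $h_u$. Then the law of the selected word is at most $3Q_S$, and it is within total variation distance $2e^{-K}$ of $Q_S$.*

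*Proof.* Let $P_S$ be the law of a candidate word, so that $\ell=dQ_S/dP_S$. Typicality gives
$$\mathbb E_{Q_S}\ell=\mathbb E_{P_S}\ell^2\le\exp(4\eta^2|S|16^l)=e^{4K_l}.$$
Hence $Q_S[\ell>e^{5K_l}]\le e^{-K_l}$. Each candidate is accepted with probability at least $e^{-5K_l}/2$, and an accepted word has law $Q_S(\,\cdot\mid\ell\le e^{5K_l})\le2Q_S$. Candidates $2,\dots,M_l$ are all rejected with probability at most $\exp(-e^{K}/3)\le3^{-p}$. Since $P_S\le3^pQ_S$, the default selection adds at most $Q_S$ to the law, and its probability is at most $e^{-K}$. ∎

Let $g\in\{-n,\dots,n\}^S$, where $S$ has level $l$. For a sufficiently large universal constant $C_1$, we define two kinds of exceptional addresses.

- An address of $S$ is *exceptional for $g$* if $\langle g,\Delta m_S\rangle>C_14^{-l}\sqrt{K_l}\,|g|_2$.
- Let $(D,S)$ be a pair of depth $r$, and let $y\in\{\pm1\}^{a_{D^+}}$. An address of $S$ is *exceptional for $(D,y,g)$* if it is selected by some $h$ extending $y$ and $\langle g,\Delta Z_S\rangle>C_14^{-l}\sqrt{K_{l-r}}\,|g|_2$.

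In the second case, $y$ and the address determine $\Delta Z_S$. Call the codebook *good* if all words are typical and every one of these exceptional sets has fewer than $n^2$ elements.

**Lemma B.4.** *The codebook is good with probability at least $1-e^{-N^2}$.*

*Proof.* Fix one exceptional set, and condition on a codebook at levels less than $l$ whose words are all typical.

For the first kind, there are at most $e^{40K_l}$ addresses, and their words are independent. By (1), each is exceptional with probability at most $e^{-41K_l}$.

For the second kind, the key of $S$ is determined by $y$ and the indices of the cells in $\mathcal K(S)$ of length at least $|D|$. Indeed, by (7), every shorter cell of $\mathcal K(S)$ lies in the range of $y$, so the selection rule computes these cells' indices level by level. By (8), the key of $S$ ranges over a set of size at most $e^{40K_{l-r}}$, which is fixed by the conditioning. Different keys use independent candidates. By Lemma B.3 and (1), the word selected for each key is exceptional with probability at most $e^{-41K_{l-r}}$.

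In both cases, a union bound over sets of $n^2$ addresses or keys shows that the exceptional set has at least $n^2$ elements with probability at most $e^{-n^2}$. There are at most $8N^22^n(2n+1)^n$ sets to consider, which proves the lemma. ∎

### B.4 Complexity of the class

**Lemma B.5.** *For a good codebook, $\mathcal R_n(\mathcal F)\le C\sqrt{Kn}$.*

*Proof.* Fix a tree with inputs $x_t=(u_t,y_t)$. Given $h$, call round $t$ *valid* if $y_t$ is a prefix of $h$. For $1\le t\le n+1$, define
$$G_t(u)=\sum_{t'<t,\ t'\text{ valid},\ u_{t'}=u}\epsilon_{t'},\qquad\nu(S)=\sum_{u\in S}\max_tG_t(u)^2.$$
After subtracting the fixed function $m_0$, we must bound $\mathbb E\max_h\langle G_{n+1},Y^h-m_0\rangle$. Each position has exactly one valid input. Hence for all $h$,
$$\nu([0,p))\le V:=\sum_x\max_t\Big(\sum_{t'<t}\epsilon_{t'}\mathbf 1_{x_{t'}=x}\Big)^2,$$
and Doob's inequality gives $\mathbb EV\le4n$.

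*Step 1: listed vectors give little further gain.* For $t\le n$, collect the following addresses:

- for each cell $S$, those exceptional for $G_t|_S$;
- for each pair $(D,S)$ such that some valid round $t'\le t$ has $u_{t'}\ge a_{D^+}$, those exceptional for $(D,y,G_t|_S)$, where $y$ is the prefix of $y_{t'}$ of length $a_{D^+}$.

For each collected address of $S$, put into a list $\mathcal L_t$ the vectors $\Delta m_W$ that it determines for $W\in\mathcal K(S)\cup\{S\}$. In the second case, also include $\Delta Z_S$. The list has at most $n^3$ vectors, and their entries are at most $2N$ in absolute value.

We claim that with probability at least $1-e^{-N^2}$,
$$\langle G_{n+1}-G_t,w\rangle\le4N^2\sqrt n\quad\text{for all }h,\ t\le n,\text{ and }w\in\mathcal L_t.\tag{9}$$
For each stage, record the first valid round whose position lies in that stage, if there is one. There are at most $(n+1)^N$ possible records. A round $t'$ is valid exactly when the recorded round of its stage is at most $t'$ and has the same $y$. Thus a fixed record determines the validity of each round before its sign is drawn, and it determines $\mathcal L_t$ before $\epsilon_t$ is drawn. If a record has produced inconsistent prefixes by time $t$, we take the list to be empty.

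For a fixed record, time $t$, and rank in the list, the sum in (9) is a martingale with increments at most $2N$. An unused rank is given the zero vector. Azuma's inequality bounds the failure probability by $e^{-2N^2}$. There are at most $(n+1)^Nn^4\le e^{N^2}$ choices, which proves the claim.

*Step 2: bounds for single cells.* Assume (9) and fix $h$. From now on, $\Delta m_S$ and $\Delta Z_S$ refer to the addresses selected by $h$. Write
$$G=G_{n+1},\qquad\zeta=5N^2\sqrt n,\qquad\mu(S)=\eta\sqrt{|S|\,\nu(S)}.$$
For a level-$l$ cell, $\mu(S)=4^{-l}\sqrt{K_l\,\nu(S)}$.

Let $T_W$ be the first valid round with position at least $a_W$. Call a cell $W$ *hidden* if $T_W$ exists and $\Delta m_W\notin\mathcal L_{T_W}$. We have three estimates:

(i) If $W$ is not hidden, then $\langle G,\Delta m_W\rangle\le\zeta$.

(ii) For every cell $S$, $\langle G,\Delta m_S\rangle\le C_1\mu(S)+\zeta$.

(iii) If $(D,S)$ is a pair of depth $r$ and $D^+$ is hidden, then $\langle G,\Delta Z_S\rangle\le C_18^{-r/2}\mu(S)+\zeta$.

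For (i), if $T_W$ does not exist, then $G$ vanishes on $W$. Otherwise $G_{T_W}$ vanishes on $W$, and (9) applies.

For (ii), consider the first $t$ with $\langle G_t,\Delta m_S\rangle>C_1\mu(S)$, if there is one. The overshoot is at most $2N$. If $t\le n$, the selected address is exceptional at that time, so $\Delta m_S\in\mathcal L_t$ and (9) bounds the remaining gain.

For (iii), the selected address of $S$ is not exceptional for this pair at time $T_{D^+}$. Otherwise, (7) would put $\Delta m_{D^+}$ in the list, and $D^+$ would not be hidden. Thus $\langle G_t,\Delta Z_S\rangle\le C_18^{-r/2}\mu(S)$ at $t=T_{D^+}$. Apply the argument for (ii) to the first later time at which this inequality fails.

*Step 3: summing over cells.* Let $\mathcal D$ be the family of maximal cells $D$ for which $D^+$ is a hidden cell. Its members are disjoint. Call $S$ *deep* if $(D,S)$ is a pair for some $D\in\mathcal D$. At a position in a cell $D\in\mathcal D$ of level $k\le L-2$, we use
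$$Y-m_0=\sum_{l\le k+1}(m_l-m_{l-1})+(Z_{k+1}-m_{k+1})+\sum_{l\ge k+2}(Z_l-Z_{l-1}).$$
At all other positions, we use $Y-m_0=\sum_l(m_l-m_{l-1})$. Thus deep cells contribute through $\Delta Z$, other cells contribute through $\Delta m$, and each $D\in\mathcal D$ has at most one middle term. The terms $\zeta$ from (i)–(iii) total at most $2N\zeta=10\sqrt{Kn}$. We bound the remaining terms as follows.

- By (6), typicality, and the Cauchy–Schwarz inequality, the middle term of $D$ contributes at most $C\mu(D)$.
- The cells of a fixed level inside $D$ satisfy $\sum_S\mu(S)\le\mu(D)$. By (iii), the deep cells inside $D$ contribute at most $C\mu(D)$.
- By (ii), the hidden cells that are not deep and are among the first three of their level contribute at most $C\sum_l\sqrt{2^{-l}KV}\le C\sqrt{KV}$.
- Let $W$ be any other hidden cell that is not deep. The cell $W-3|W|$ lies in some $D\in\mathcal D$, so $W\subset\widehat D:=[a_D,a_D+4|D|)$. For each $D$, there are at most three such $W$ per level. This is immediate if $|W|\ge|D|/2$. Otherwise $W\not\subset D$, so $W$ is one of the three cells of its level that follow $D$. By (ii), these cells contribute at most $C\eta\sqrt{|D|\,\nu(\widehat D)}$ for each $D$.

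Regard $\nu$ as a piecewise constant density supported on $[0,p)$, and let $\nu^*$ be its uncentered Hardy–Littlewood maximal function. On $D$, we have $\nu^*\ge\nu(\widehat D)/(4|D|)$. The weak-type inequality $|\{\nu^*>\lambda\}|\le2V/\lambda$ and the disjointness of $\mathcal D$ give
$$\sum_{D\in\mathcal D}\sqrt{|D|\,\nu(\widehat D)}\le2\int_0^p\sqrt{\nu^*}\le2\int_0^\infty\min(p,2V/z^2)\,dz\le C\sqrt{pV}.$$
Consequently, under (9), every $h$ satisfies
$$\langle G,Y^h-m_0\rangle\le C\sqrt{KV}+10\sqrt{Kn}.$$
The event that (9) fails adds at most $2Nn\,e^{-N^2}\le1$ to the expectation. Since $\mathbb EV\le4n$, the lemma follows. ∎

### B.5 Complexity after composition

*Proof of Theorem 5.2.* Consider the tree that visits the $p$ positions in order and uses the signs drawn before the current stage as $y$. For $h=(\epsilon_1,\dots,\epsilon_p)$, every round is valid. Hence for every codebook,
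$$\mathcal R_n(\phi\circ\mathcal F)\ge X:=\mathbb E_h\sum_uh_u\big(\phi(Y_u^h)-\phi(m_{0,u})\big),$$
where $h$ is uniform. The sum inside the expectation is at most $2Np$ in absolute value.

Reveal the codebook level by level. While all earlier words are typical, the words selected at the next level are conditionally independent across cells and satisfy Lemma B.3. The joint law of $h$ and the selected atoms is therefore within total variation distance $4Ne^{-K}+e^{-N^{19}}$ of $Q^{\otimes p}$. Under $Q^{\otimes p}$, the sum has expectation
$$p\eta\,\mathbb E[B\phi(Y)]=\sqrt{Kp}\;\mathbb E[B\phi(Y)].$$
Lemmas B.4 and B.5 now give
$$\sqrt{Kp}\;\mathbb E[B\phi(Y)]-2\le\mathbb E[X\mathbf 1_{\text{good}}]\le C\kappa_n(\phi)\sqrt{Kn}.$$
By Lemma B.2(c) and $p\ge n/2$, we obtain $\Gamma\le C\kappa_n(\phi)+C$. Since $\kappa_n(\phi)\ge1$, this proves the theorem. ∎

## C Proof of Theorem 6.1

*Upper bound.* First let $\phi(y)=|y|$ on $\mathbb R$, and fix a cascade of length $L\ge2$. Put $\lambda=3\sqrt{\log L}$. Choose $s_l=\mathrm{sign}(m_l)$ if $|m_l|>2\lambda\sigma_l$, and $s_l=0$ otherwise. Centering does not increase the norm, so $\|r_l(s_l)\|\le\||Y|-s_lY\|$.

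Let $\mathcal E$ be the event that $|Y-m_l|\le\lambda\sigma_l$ for all $l<L$. Its complement has probability at most $3L^{-8}$. On $\mathcal E$, each $s_l$ is $0$ or $\mathrm{sign}(Y)$. It is $0$ if $|Y|\le\lambda\sigma_l$ and $\mathrm{sign}(Y)$ if $|Y|>3\lambda\sigma_l$. At most one level lies between these cases, so the slope changes at most once. Therefore, on $\mathcal E$,
$$\sum_l\Big((s_l-s_{l-1})^2+\frac{(|Y|-s_lY)^2}{\sigma_l^2}\Big)\le1+\sum_l\frac{Y^2}{\sigma_l^2}\mathbf 1_{|Y|\le3\lambda\sigma_l}\le1+10\lambda^2.$$
We always have $0\le|Y|-s_lY\le2\lambda\sigma_l+2|Y-m_l|$. By the fourth-moment bound and the Cauchy–Schwarz inequality, the complement of $\mathcal E$ adds at most $CL\lambda^2L^{-4}\le C$ to the expectation of the left side. Applying the Cauchy–Schwarz inequality over levels gives $\Gamma_L(|\cdot|)\le C\sqrt{L\log L}$.

If $\phi'$ has bounded variation, then $\phi''$ is a finite signed measure. For a fixed $y_0\in I$ and a constant $a$,
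$$\phi(y)=\phi(y_0)+a(y-y_0)+\frac12\int\big(|y-z|-|y_0-z|\big)\,\phi''(dz).$$
Moving the supremum over $f$ inside the integral gives $\kappa_n(\phi)\le|a|+\frac12|\phi''|(I)\,\kappa_n(|\cdot|)$. Theorem 5.1 gives the claimed bound.

*Lower bound.* Suppose that $\phi(y_0+z)=\phi(y_0)+az+b|z|+o(|z|)$ with $b\ne0$. Let $J$ be uniform on $\{0,\dots,2L-1\}$, and let $\theta$ be an independent uniform sign. For small $\sigma$, put
$$W=\theta\,\sigma_J\sqrt{\log L}\;\mathbf 1_{J<L},\qquad Y=y_0+W.$$
For $l<L$, let $\mathcal H_l$ reveal whether $J<l$ and, if so, the value of $W$. Given $J\ge l$, the variable $W$ is symmetric, and
$$\mathbb E[\exp(W^2/\sigma_l^2)\mid J\ge l]\le1+\frac1L\sum_{k\ge0}\big(L^{16^{-k}}-1\big)\le1+\sum_{k\ge0}16^{-k}\le3.$$
Thus this is a cascade.

By symmetry, $W$ and $|W|$ are conditionally uncorrelated. Given $J\ge l$, the value of $|W|$ on $\{J=l\}$ exceeds all its other values by at least $\frac34\sigma_l\sqrt{\log L}$. This event has conditional probability at most $1/2$ and unconditional probability $1/(2L)$. For every $\mathcal H_l$-measurable $s$, it follows that
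$$\mathbb E\,\mathrm{Var}(b|W|-sW\mid\mathcal H_l)\ge b^2\,\mathbb E\,\mathrm{Var}(|W|\mid\mathcal H_l)\ge\frac{9b^2\sigma_l^2\log L}{64L}.$$
For fixed $L$, the remainder $o(|z|)$ changes $\|r_l(s)\|/\sigma_l$ by $o(1)$ as $\sigma\to0$, uniformly in $s$. Hence $\Gamma_L(\phi)\ge\frac38|b|\sqrt{L\log L}$, and Theorem 5.2 applies. ∎

## D Proof of Theorem 6.2

*Upper bound.* Choose $s_l=0$ while $\sigma_l>1$, and $s_l=\phi'(m_l)$ afterwards. The range of $\phi$ has length at most 2, so $\|r_l(0)\|\le1$. Thus the levels with $\sigma_l>1$ cost at most $4/3$ in total, and the first change of slope costs at most 1.

Concavity gives $\omega(v)\le(1+v/a)\,\omega(a)$ for all $a,v>0$. The sub-Gaussian moment bounds therefore control the remaining terms:
$$\|s_l-s_{l-1}\|\le\big\|\omega(|m_l-m_{l-1}|)\big\|\le C\omega(\sigma_{l-1}),$$
$$\|r_l(s_l)\|\le\big\||Y-m_l|\,\omega(|Y-m_l|)\big\|\le C\sigma_l\,\omega(\sigma_l).$$
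Summing gives $\Gamma_{L_n}(\phi)\le CA_n$, and Theorem 5.1 applies.

*Lower bound.* On the compact set $\mathcal C=\{\sum_{k\ge1}4^{-k}y_k:y_k\in\{-1,0,1\}\}$, define
$$\psi\Big(\sum_k4^{-k}y_k\Big)=\sum_k4^{-k}\omega(4^{-k})\,|y_k|.$$
If two digit sequences first differ at $k$, their points are at distance $d\ge4^{-k}/3$. Their $\psi$-values differ by at most $\frac434^{-k}\omega(4^{-k})\le12\,d\,\omega(d)$. By the Whitney–Glaeser extension theorem [9], a function on a closed set with this property extends to a $C^1$ function on $\mathbb R$ whose derivative vanishes on the set and has modulus of continuity $C\omega$. Since $\omega\le1$, the map $\phi(y)=y/2+c\,\psi(y)$ belongs to $\Phi_\omega$ for a small universal $c$. It also satisfies $\kappa_n(\phi)\ge\mathrm{Lip}(\phi)\ge1/2$.

Let $y_1,\dots,y_L$ be independent and uniform on $\{-1,0,1\}$. Let $Y=\sum_{k\le L}4^{-k}y_k$, and let $\mathcal H_l$ be generated by $y_1,\dots,y_l$. This is a cascade of scale 1. The digits are independent, $y_{l+1}$ is uncorrelated with $|y_{l+1}|$, and $\mathrm{Var}|y_{l+1}|=2/9$. Hence every slope satisfies
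$$\|r_l(s)\|\ge c\,4^{-l}\omega(4^{-l-1}).$$
Thus $\Gamma_L(\phi)\ge c\sum_{l=1}^L\omega(4^{-l})$, and Theorem 5.2 gives $\kappa_n(\phi)\ge cA_n$.

For the last claim, put $\omega\equiv1$ in the definition of $\psi$. Then $\psi/12$ is 1-Lipschitz on $\mathcal C$ and has a 1-Lipschitz extension to $[-1,1]$. The same cascade gives $\Gamma_L\ge cL$, while $\Gamma_L\le2L$ always holds. Theorems 5.1 and 5.2 complete the proof. ∎

## E Summary of Notations

| Symbol | Meaning |
|---|---|
| $\mathcal R_n(\mathcal F)$ | unnormalized worst-case sequential Rademacher complexity |
| $\kappa_n(\phi)$ | contraction factor of $\phi$ at horizon $n$ |
| $Y,\ \mathcal H_l,\ \sigma_l$ | variable, filtration, and scales of a cascade |
| $m_l,\ s_l,\ r_l$ | conditional mean, slope, and approximation error at level $l$ |
| $\Gamma_L(\phi)$ | linearization cost over $L$ levels |
| $L_n$ | $\lceil\log_{16}n\rceil$ |
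| $B,\ Z_l$ | dual variable and conditional mean under $Q$ |
| $\mathcal K(S)$ | cells whose indices form the key of $S$ |
| $D^+$ | the interval $D+3\lvert D\rvert$ |
| $\omega$ | modulus of continuity of $\phi'$ |
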